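# REGULARIZATION OF MAXIMAL MONOTONE INCLUSIONS WITH NONMONOTONE APPROXIMATIONS: STABILITY CONDITIONS AND WORST-CASE ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a consistent inclusion $f\in Ax$, with $A$ maximal monotone on a reflexive, strictly convex, smooth Banach space having the Kadec-Klee property, and its regularizations $f^k\in A^kx+\alpha_kJ^\mu x$. Alber, Butnariu and Kassay proved strong convergence to the minimal norm solution for maximal monotone Mosco type approximations $A^k$ with residuals $o(\alpha_k)$ near each solution. We show that both the residuals and the departure of $A^k$ from monotonicity may be of order $\alpha_k$. The residuals divided by $\alpha_k$ are assumed to be relatively compact and to obey a sign condition, which is necessary in the monotone case. For single valued perturbations of maximal monotone operators, we characterize the monotonicity defects for which bounded regularized solutions always converge. With the normalized duality mapping and hypomonotonicity constants $\theta\alpha_k$, the criterion is $\theta<1$ in $\ell^p$ and $\theta\le p-1$ in $L^p[0,1]$ when $1<p<2$. For the same mapping, and under quantitative forms of the hypotheses, we determine the worst-case error, up to absolute constants, from the modulus of convexity of the space.

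**Key words:** Maximal monotone inclusion, regularization method, Mosco convergence, hypomonotone operator, Kadec-Klee property, modulus of convexity.

**Mathematics Subject Classification:** Primary: 47J06, 47A52; Secondary: 47H05, 47H14, 46B20.

## 1. INTRODUCTION

Throughout, $X\neq\{0\}$ is a real Banach space which is reflexive, strictly convex and smooth. It also has the Kadec-Klee property: weak convergence together with convergence of the norms implies strong convergence. We fix a maximal monotone operator $A:X\to2^{X^*}$ and $f\in X^*$, and suppose that the inclusion

$$f\in Ax \tag{1}$$

has solutions. The solution set $S$ is closed and convex, so it has a unique element $\bar x$ of minimal norm.

Let $\mu$ be a gauge, that is, an increasing homeomorphism of $[0,\infty)$. Its duality mapping $J^\mu$ is defined by $\|J^\mu x\|_*=\mu(\|x\|)$ and $\langle J^\mu x,x\rangle=\mu(\|x\|)\|x\|$. When $\mu(t)=t$ we write $J$. Given approximate data $A^k,f^k$ and positive numbers $\alpha_k\to0$, the regularization method going back to Browder [8] computes solutions of

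$$f^k\in A^kx+\alpha_kJ^\mu x. \tag{2}$$

The main result of Alber, Butnariu and Kassay [1, Theorem 2.4 and Corollary 2.5] says that these solutions converge strongly to $\bar x$. Apart from a growth restriction on $\mu$, it has three hypotheses. The first is that each $A^k$ is maximal monotone. The second is the following Mosco type requirement.

**Condition (M).** *In one and the same topology of $X^*$, weak or strong, we have $f^k\to f$, and $y\in Az$ whenever $y^k\to y$, $z^k\rightharpoonup z$ and $y^k\in A^{i_k}z^k$ for some indices $i_1<i_2<\cdots$.*

The third is that every $v\in S$ admits a sequence with

$$v^k\to v\quad\text{and}\quad \operatorname{dist}_*(f^k,A^kv^k)=o(\alpha_k). \tag{3}$$

Errors in an operator need not preserve monotonicity, and they need not be negligible in comparison with $\alpha_k$. Our purpose is to find out how far the first and third hypotheses can be relaxed. We replace monotonicity by

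$$\langle y-y',x-x'\rangle\ge-\alpha_k\,\sigma(x-x'),\qquad y\in A^kx,\quad y'\in A^kx', \tag{4}$$

where $\sigma$ is a fixed function called a *defect*. The basic example is $\sigma(u)=\theta\|u\|^2$. The inclusion (2) may then have many solutions. Their behavior is governed by the following property of $X$, $\mu$ and $\sigma$.

**Condition (K).** *If $z\in X$, $u^k\rightharpoonup0$ and*

$$\limsup_{k\to\infty}\big[\langle J^\mu(z+u^k),u^k\rangle-\sigma(u^k)\big]\le0, \tag{5}$$

*then $u^k\to0$ strongly.*

The main result is Theorem 2.3. It concerns sums of a maximal monotone operator and a bounded demicontinuous operator satisfying (4). Under (M), (3) and (K), it shows that (2) is solvable for large $k$ and that bounded sequences of solutions converge strongly to $\bar x$. A growth condition on $\sigma$ makes boundedness automatic. Moreover, (3) can be relaxed to residuals of order $\alpha_k$ satisfying a compactness condition and a sign condition. For monotone approximations, given the other hypotheses, the sign condition is necessary as well. The theorem of [1] is recovered by taking $\sigma=0$ and assuming (3).

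Theorem 2.5 shows that the conclusion fails for suitable data whenever (K) fails. It also shows that the order $\alpha_k$ in (4) cannot be raised in any space. In Section 3 we decide when (K) holds in Hilbert spaces, $\ell^p$ and $L^p$ for natural quadratic defects, and apply the results to nonconvex approximations of convex programs.

The authors of [1] ask for the rate of convergence of (2), and suggest that it depends on the geometry of $X$. In Section 4 we answer this in the worst-case sense, for $\mu(t)=t$. Theorem 4.2 gives upper and lower bounds which differ by an absolute factor and involve $X$ only through its modulus of convexity. For monotone approximations, the upper bound applies under the hypotheses of [1]. For nonmonotone ones, it requires an error bound and a uniform version of (3).

For monotone approximations, the result of [1] was preceded by that of [2], and Kimura [14] gave equivalent conditions for strong convergence of resolvents of a sequence of maximal monotone operators. Nonmonotone perturbations are treated by Liskovets [16], Buong [9], Liu and Nashed [17] and in the monograph [4]. The closest work is that of Alber, Butnariu and Ryazantseva [3] on hypomonotone approximations of variational inequalities. To our knowledge, the convergence results in this literature take the perturbation to be negligible relative to the regularization parameter, and do not identify the admissible defects. When strong monotonicity of $J^\mu$ dominates $\sigma$, the regularized operator is strongly monotone and familiar arguments apply; see [7] for recent solvability results under hypomonotonicity in Hilbert spaces. Condition (K) also covers cases in which the regularized operator is not monotone at all.

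Rates under source conditions are studied in [13] and [17]. Regularization under an error bound in Hilbert spaces is considered in [15]. Our proofs borrow the rescaling by $\alpha_k$ used in viscosity selection (see Attouch [5]), Minty's device of testing along a segment [18], and Browder's theory of operators of type $(S)_+$ (see [20]).

## 2. CONVERGENCE AND STABILITY ANALYSIS FOR NONMONOTONE APPROXIMATIONS

**2.1** We write $B(R)$ for the closed ball of radius $R$ about the origin of $X$, and $N_C$ for the normal cone operator of a closed convex set $C$. The mapping $J^\mu$ is strictly monotone and demicontinuous, that is, norm-to-weak continuous (see [10]). It satisfies

$$\langle J^\mu x-J^\mu y,x-y\rangle\ge\big(\mu(\|x\|)-\mu(\|y\|)\big)\big(\|x\|-\|y\|\big), \tag{6}$$

$$\langle J^\mu\bar x,v-\bar x\rangle\ge0,\qquad v\in S. \tag{7}$$

Put $T^k:=\alpha_k^{-1}(A^k-f^k)$. The solution set of (2) is

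$$Z_k:=\{x\in X: -J^\mu x\in T^kx\}.$$

**Definition.** A *defect* is a function $\sigma:X\to[0,\infty)$ which is uniformly continuous on bounded sets and satisfies, for every $u\in X$,

$$\lim_{t\searrow0}\frac{\sigma(tu)}{t}=0\qquad\text{and}\qquad\sigma(tu)\ge t^2\sigma(u)\ \text{ for }|t|\le1. \tag{8}$$

The operators $A^k$ are *$\sigma$-admissible* if $A^k=M^k+E^k$, where

- $M^k$ is maximal monotone;
- $E^k:C_k\to X^*$ is defined on a closed convex set $C_k\supseteq\operatorname{Dom}M^k$, and is demicontinuous and bounded on bounded sets;
- $\langle E^kx-E^kx',x-x'\rangle\ge-\alpha_k\sigma(x-x')$ for all $x,x'\in C_k$.

Defects are bounded on bounded sets. Examples are $\theta\|u\|^r$ with $\theta\ge0$ and $1<r\le2$, and $\|Ku\|^2$ with $K$ a bounded linear operator. The inequality in (8) is not used in Theorems 2.2 and 2.3. Clearly, $\sigma$-admissible operators satisfy (4).

We use the following conditions on the data.

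**Condition (A).** *If $z^k\rightharpoonup z$ and there is a bounded sequence $w^k\in T^{i_k}z^k$, where $i_1<i_2<\cdots$, then $z\in S$.*

**Condition (B).** *For each $v\in S$ there are $v^k\to v$ and $l^k\in T^kv^k$ such that $\{l^k\}_{k\in\mathbb N}$ is relatively compact in the norm of $X^*$.*

**Condition (C).** *For each $v\in S$, the sequences in (B) can be chosen so that*

$$\liminf_{k\to\infty}\,\langle l^k+J^\mu\bar x,v-\bar x\rangle\ge0. \tag{9}$$

Note that (9) is no restriction when (1) has a unique solution.

**2.2** We begin with a result which needs no maximality or continuity of $A^k$, and which allows inexact solutions.

**Theorem.** *Let $\sigma$ be a defect satisfying (K), and let (A) and (B) hold. Suppose that for each $R>0$ there are numbers $\varepsilon_k\to0$ such that*

$$\langle w-w',z-z'\rangle\ge-\sigma(z-z')-\varepsilon_k \tag{10}$$

*whenever $w\in T^kz$, $w'\in T^kz'$ and all four vectors have norm at most $R$. Let $\{x^k\}\subset X$ and $\{\lambda_k\}\subset[1,\infty)$ be bounded sequences with*

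$$\operatorname{dist}_*(0,T^kx^k+\lambda_kJ^\mu x^k)\to0.$$

*Then:*

*(i) The sequence $\{x^k\}$ is relatively compact in norm, and its accumulation points belong to $S$.*

*(ii) If (C) holds, then $x^k\to\bar x$ strongly.*

**Proof.** Choose $w^k\in T^kx^k$ with $w^k+\lambda_kJ^\mu x^k\to0$. The sequence $\{w^k\}$ is bounded. From an arbitrary subsequence extract a further one, not relabelled, with $x^k\rightharpoonup x$ and $\lambda_k\to\lambda\ge1$. By (A), $x\in S$.

Let $v\in S$, and take $v^k,l^k$ from (B). Apply (10) to $(x^k,w^k)$ and $(v^k,l^k)$. All the sequences are bounded, $v^k\to v$, and $\sigma$ is uniformly continuous on bounded sets. Hence

$$\langle\lambda_kJ^\mu x^k+l^k,x^k-v\rangle\le\sigma(x^k-v)+o(1). \tag{11}$$

First take $v=x$. Relative compactness of $\{l^k\}$ gives $\langle l^k,x^k-x\rangle\to0$. Since $\lambda_k\ge1$ and $\sigma\ge0$, it follows that

$$\langle J^\mu x^k,x^k-x\rangle\le\sigma(x^k-x)+o(1).$$

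By (K), $x^k\to x$ strongly. This proves (i).

Now assume (C) and put $d=x-\bar x$. For $0<t<1$ the point $v=x-td$ belongs to $S$, and $v-\bar x=(1-t)d$. For the sequences attached to this $v$, inequality (9) gives

$$\liminf_{k\to\infty}\langle l^k,d\rangle\ge-\langle J^\mu\bar x,d\rangle .$$

We pass to the limit in (11), using $x^k\to x$ and $J^\mu x^k\rightharpoonup J^\mu x$, and divide by $t$. This yields

$$\lambda\langle J^\mu x,d\rangle-\langle J^\mu\bar x,d\rangle\le\sigma(td)/t.$$

Letting $t\searrow0$, we get $\lambda\langle J^\mu x,d\rangle\le\langle J^\mu\bar x,d\rangle$. On the other hand, monotonicity and (7) give $\langle J^\mu x,d\rangle\ge\langle J^\mu\bar x,d\rangle\ge0$. As $\lambda\ge1$, we conclude that $\langle J^\mu x-J^\mu\bar x,d\rangle=0$, so $d=0$ by strict monotonicity. Every subsequence therefore has a further subsequence converging to $\bar x$. $\square$

Inequality (10) holds with $\sigma=0$ if $A^k$ differs from a monotone operator by a term which is $o(\alpha_k)$ uniformly on bounded sets. Thus perturbations of that kind are included.

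**2.3** To solve (2) we use two known results, valid in reflexive spaces.

(R1) If $M$ and $N$ are maximal monotone and $\operatorname{Dom}M$ meets the interior of $\operatorname{Dom}N$, then $M+N$ is maximal monotone [19].

(R2) Let $C$ be bounded, closed and convex, and let $M$ be maximal monotone with $\operatorname{Dom}M\subseteq C$. Let $G:C\to X^*$ be bounded, demicontinuous and of type $(S)_+$. The last property means that $z^n\rightharpoonup z$ in $C$ and $\limsup\langle Gz^n,z^n-z\rangle\le0$ imply $z^n\to z$. Then $0\in Mx+Gx$ for some $x\in C$. Since such a $G$ is pseudomonotone, this is a case of Browder's theorem [20, Theorem 32.A].

**Theorem.** *Let $\sigma$ be a defect satisfying (K), let the operators $A^k$ be $\sigma$-admissible, and let (A) and (B) hold.*

*(i) If (C) holds, then, for every $R>\|\bar x\|$, the set $Z_k\cap B(R)$ is nonempty for all large $k$, and*

$$\lim_{k\to\infty}\ \sup\{\|x-\bar x\|:x\in Z_k\cap B(R)\}=0. \tag{12}$$

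*(ii) If (C) holds and, for every $r>0$,*

$$\limsup_{\|x\|\to\infty}\ \sup_{\|v\|\le r}\frac{\sigma(x-v)}{\|x\|\,\mu(\|x\|)}<1, \tag{13}$$

*then (12) holds with $Z_k$ in place of $Z_k\cap B(R)$.*

*(iii) If the operators $A^k$ are maximal monotone, then the solutions of (2) converge strongly to $\bar x$ if and only if (C) holds.*

**Proof.** Let $v^k\to\bar x$ and $l^k\in T^kv^k$ be given by (B). If $\lambda\ge1$ and $-\lambda J^\mu x\in T^kx$, then (4) implies

$$\lambda\,\mu(\|x\|)\big(\|x\|-\|v^k\|\big)\le\lambda\langle J^\mu x,x-v^k\rangle\le\sigma(x-v^k)+\|l^k\|_*\|x-v^k\|. \tag{14}$$

(i) We first solve a truncated problem. Fix $k$ so large that $\|v^k\|<R$. By (R1), the operator $M=\alpha_k^{-1}M^k+N_{B(R)}$ is maximal monotone. Its domain lies in $C=C_k\cap B(R)$. On $C$ define

$$G=\alpha_k^{-1}(E^k-f^k)+J^\mu .$$

This mapping is bounded and demicontinuous. If $z^n\rightharpoonup z$ in $C$, then

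$$\langle Gz^n,z^n-z\rangle\ge\langle J^\mu z^n,z^n-z\rangle-\sigma(z^n-z)+\alpha_k^{-1}\langle E^kz-f^k,z^n-z\rangle .$$

The last term tends to zero as $n\to\infty$, so (K) shows that $G$ is of type $(S)_+$. By (R2), $M+G$ has a zero $x^k\in C$.

Since $X$ is smooth, the normal cone to $B(R)$ at a boundary point $x$ consists of the nonnegative multiples of $J^\mu x$. Therefore

$$0\in T^kx^k+\lambda_kJ^\mu x^k,$$

where $\lambda_k\ge1$, and $\lambda_k=1$ unless $\|x^k\|=R$. For the indices with $\|x^k\|=R$, inequality (14) bounds $\lambda_k$, because $R-\|v^k\|\to R-\|\bar x\|>0$. Thus $\{\lambda_k\}$ is bounded, and Theorem 2.2 gives $x^k\to\bar x$. For large $k$ we then have $\|x^k\|<R$, so that $\lambda_k=1$ and $x^k\in Z_k$.

Theorem 2.2 also applies to any choice of points in $Z_k\cap B(R)$. Choosing points which attain at least half of the supremum, we obtain (12).

(ii) Let $r$ bound both $\|v^k\|$ and $\|l^k\|_*$. By (14), every nonzero $x\in Z_k$ satisfies

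$$1-\frac r{\|x\|}\le\frac{\sigma(x-v^k)}{\|x\|\mu(\|x\|)}+\frac{r(\|x\|+r)}{\|x\|\mu(\|x\|)}.$$

In view of (13), this fails when $\|x\|$ exceeds a constant independent of $k$. All the sets $Z_k$ thus lie in one ball, and (i) applies.

(iii) Here each $Z_k$ has at most one point, and we may take $\sigma=0$, which satisfies (K) and (13). Sufficiency follows from (ii). Conversely, suppose that $x^k\in Z_k$ and $x^k\to\bar x$. For any $v\in S$ and any sequences as in (B), monotonicity gives $\langle l^k+J^\mu x^k,v^k-x^k\rangle\ge0$. Passing to the limit yields (9). $\square$

Condition (13) holds for $\mu(t)=t$ and $\sigma(u)=\theta\|u\|^2$ with $\theta<1$. It holds for every defect if $\mu(t)/t\to\infty$, since (8) gives $\sigma(u)\le\|u\|^2\sigma(u/\|u\|)$ for $\|u\|\ge1$.

**2.4** We now return to the hypotheses of [1].

**Corollary.** *Let $\sigma$ be a defect satisfying (K), and let the operators $A^k$ be $\sigma$-admissible. Suppose that (M) holds and that every $v\in S$ admits a sequence satisfying (3). Then (2) is solvable for large $k$, and every bounded sequence of solutions converges strongly to $\bar x$. Under (13), every sequence of solutions does so.*

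**Proof.** If $w^k\in T^{i_k}z^k$ is bounded, then the vectors $f^{i_k}+\alpha_{i_k}w^k\in A^{i_k}z^k$ converge to $f$ in the topology occurring in (M). Hence (M) implies (A). Condition (3) gives (B) with $l^k\to0$, and then (C) follows from (7). $\square$

The defect $\sigma=0$ always satisfies (K), by Proposition 3.1(i) below. So the corollary contains Theorem 2.4 and Corollary 2.5 of [1], with no restriction on $\mu$.

Even for monotone data, (B) and (C) are strictly weaker than (3). Take $X=\mathbb R$, $\mu(t)=t$, $A^k=A=N_{[1,2]}$, $f=0$ and $f^k=c\alpha_k$. Then (3) holds on $S$ only for $c=0$, whereas (B) and (C) hold exactly for $c\le1$.

**2.5** The next result shows that three features of Theorem 2.3 cannot be improved.

**Theorem.** *Let $\mu$ and the positive numbers $\alpha_k\to0$ be given.*

*(i) If a defect $\sigma$ violates (K), there are data satisfying (M) and (3), with $\sigma$-admissible $A^k$, for which a bounded sequence $x^k\in Z_k$ does not converge strongly to $\bar x$.*

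*(ii) If $h_k/\alpha_k\to\infty$, there are data satisfying (M) and (3), with $A^k:X\to X^*$ Lipschitz of constant $h_k$, for which all the sets $Z_k$ contain the same point different from $\bar x$.*

*(iii) If $\dim X=\infty$, relative compactness in (B) cannot be replaced by boundedness, even for maximal monotone $A^k$.*

**Proof.** (i) After passing to a subsequence and renumbering, we have $z$ and $u^k\rightharpoonup0$ satisfying (5), with $\|u^k\|\ge c>0$. The numbers

$$\varepsilon_k:=\max\{0,\langle J^\mu(z+u^k),u^k\rangle-\sigma(u^k)\}$$

tend to zero. Choose $u_k^*\in X^*$ with $\langle u_k^*,u^k\rangle=1$ and $\|u_k^*\|_*\le1/c$. Let $C_k$ be the segment $[z,z+u^k]$, and set

$$M^k=N_{C_k},\qquad E^kx=-\alpha_k\sigma(u^k)\langle u_k^*,x-z\rangle u_k^*,\qquad f^k=\alpha_k\varepsilon_ku_k^*.$$

Take $A=N_{\{z\}}$ and $f=0$, so that $\bar x=z$. For $x,x'\in C_k$ we have $x-x'=tu^k$ with $|t|\le1$. By (8),

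$$\langle E^kx-E^kx',x-x'\rangle=-\alpha_kt^2\sigma(u^k)\ge-\alpha_k\sigma(x-x').$$

Thus $A^k=M^k+E^k$ is $\sigma$-admissible. Points of the segments $C_k$ converge weakly to $z$, and $Az=X^*$, so (M) holds. Since $0\in A^kz$, condition (3) holds with $v^k=z$.

For $x^k=z+u^k$, the definition of $\varepsilon_k$ gives

$$\langle f^k-E^kx^k-\alpha_kJ^\mu x^k,u^k\rangle\ge0 .$$

This says that $f^k-E^kx^k-\alpha_kJ^\mu x^k\in N_{C_k}(x^k)$. Hence $x^k\in Z_k$, while $\|x^k-\bar x\|\ge c$.

(ii) Let $A=0$ and $f=f^k=0$, so that $S=X$ and $\bar x=0$. Fix a unit vector $e$, and put $e^*=J^\mu e/\mu(1)$ and $n_k=h_k/(\mu(1)\alpha_k)$. The operator

$$A^kx=-\alpha_k\mu(1)\cos\big(n_k\langle e^*,x-e\rangle\big)\,e^*$$

is Lipschitz of constant $h_k$. These operators tend to zero uniformly, which gives (M). Every point of $X$ is within $\pi/n_k$ of a zero of $A^k$, which gives (3). Finally, $A^ke+\alpha_kJ^\mu e=0$ for all $k$.

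(iii) Take unit vectors $u^k\rightharpoonup0$. Let $A=N_{\{0\}}$, $f=0$, $A^k=N_{[0,u^k]}$ and $f^k=\alpha_kJ^\mu u^k$. Then (M) holds and $S=\{0\}$. The vectors $l^k=-J^\mu u^k\in T^k0$ are bounded and satisfy (9). However, $Z_k=\{u^k\}$. $\square$

Consequently, for given $X$, $\mu$ and $\sigma$, *the conclusion of Corollary 2.4 holds for all data allowed there if and only if (K) holds.*

## 3. ADMISSIBLE DEFECTS AND APPLICATIONS TO OPTIMIZATION

**3.1** We now make (K) explicit.

**Proposition.** *(i) For every $X$ and $\mu$, condition (K) holds for each defect such that $\sigma(u^k)\to0$ whenever $u^k\rightharpoonup0$. This includes $\|Ku\|^2$ for any compact linear $K$, and all defects when $\dim X<\infty$.*

*In the remaining statements, let $\mu(t)=t$.*

*(ii) Let $X$ be a Hilbert space and $\sigma(u)=\langle Qu,u\rangle$, with $Q$ bounded, selfadjoint and positive semidefinite. Then (K) holds if and only if the essential norm of $Q$ is less than $1$.*

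*(iii) For $\sigma(u)=\theta\|u\|^2$ with $\theta\ge0$, condition (K) holds exactly in the following cases:*

| | $1<p<2$ | $p=2$ | $2<p<\infty$ |
|---|---|---|---|
| $\ell^p$ | $\theta<1$ | $\theta<1$ | $\theta=0$ |
| $L^p[0,1]$ | $\theta\le p-1$ | $\theta<1$ | $\theta=0$ |

**Proof.** (i) Here (5) gives $\limsup\langle J^\mu(z+u^k)-J^\mu z,u^k\rangle\le0$. By (6), $\|z+u^k\|\to\|z\|$, and the Kadec-Klee property applies.

(ii) The bracket in (5) equals $\|u^k\|^2-\langle Qu^k,u^k\rangle+o(1)$. If the essential norm is below $1$, then $Q$ is the sum of a compact operator and an operator of norm below $1$, so (5) forces $u^k\to0$. Otherwise the essential spectrum of $Q$ contains a number $\nu\ge1$. Weyl's criterion then provides unit vectors $u^k\rightharpoonup0$ with $\langle Qu^k,u^k\rangle\to\nu$, and these satisfy (5).

(iii) In $\ell^p$, suppose that $u^k\rightharpoonup0$ and $\|u^k\|\to t>0$. Then

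$$\|z+u^k\|\to N:=(\|z\|^p+t^p)^{1/p}.$$

We have $Jx=\|x\|^{2-p}(|x_i|^{p-1}\operatorname{sgn}x_i)_i$. Boundedness and coordinatewise convergence therefore give $\langle J(z+u^k),z\rangle\to N^{2-p}\|z\|^p$. Subtracting this from $\|z+u^k\|^2$, we obtain

$$\langle J(z+u^k),u^k\rangle\to N^{2-p}t^p=(N/t)^{2-p}\,t^2 .$$

The ratio $N/t$ can be any number in $[1,\infty)$. So (K) holds if and only if $s^{2-p}>\theta$ for all $s\ge1$, which is the first row of the table.

The space $L^p[0,1]$ contains $\ell^p$ isometrically, and (K) passes to closed subspaces. Together with (i) and (ii), this settles the second row for $p\ge2$.

Let $1<p<2$, and let $r_k$ be the Rademacher functions, which converge weakly to zero. For $0<t<1$,

$$\psi(t):=\|1+tr_k\|^2=\Big(\frac{(1+t)^p+(1-t)^p}{2}\Big)^{2/p}.$$

Expanding this analytic function at zero, we find

$$\langle J(1+tr_k),tr_k\rangle=t\psi'(t)/2=(p-1)t^2+O(t^4).$$

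Hence (K) fails for $\theta>p-1$.

For $\theta\le p-1$ we use the following form of the sharp $2$-uniform convexity of $L^p$ (cf. [6]):

$$\langle J(z+u)-Jz,u\rangle\ge(p-1)\|u\|^2+(2-p)\big(\|z+u\|-\|z\|\big)^2. \tag{15}$$

Since $J$ is continuous on $L^p$, it suffices to verify (15) for linearly independent simple functions $z,u$. Put $w=z+su$, $N(s)=\|w\|$ and $\varphi=N^2/2$. The function $\varphi$ is convex, with $\varphi'(s)=\langle Jw,u\rangle$. For all but finitely many $s$, differentiating $N^p$ twice gives

$$\varphi''=(2-p)(N')^2+(p-1)N^{2-p}\int_{\{u\ne0\}}|w|^{p-2}u^2 .$$

By Hölder's inequality, the last term is at least $(p-1)\|u\|^2$. Integration over $[0,1]$ and the estimate $\int_0^1(N')^2\ge(N(1)-N(0))^2$ give (15).

Now (5) and (15) imply $\|z+u^k\|\to\|z\|$, and so $u^k\to0$. $\square$

In all the cases of the table $\theta<1$, so (13) holds and Theorem 2.3(ii) applies. For $1<p<2$, the mapping $J$ on $\ell^p$ is not strongly monotone with any constant above $p-1$, as the computation with $\psi$ in two coordinates shows. Thus the range $p-1<\theta<1$ is not accounted for by strong monotonicity. Neither is statement (i), where $K$ may have arbitrarily large norm.

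**3.2** Consider the minimization of a continuous convex function $F:X\to\mathbb R$ over a closed convex set $\Omega$, with nonempty solution set $S$. This is (1) for $A=\partial F+N_\Omega$ and $f=0$.

Let $F_k$ be continuously differentiable, not necessarily convex, with gradients bounded on bounded sets. Let $\Omega_k$ be nonempty closed convex sets. For $A^k=\nabla F_k+N_{\Omega_k}$ and $f^k=0$, the solutions of (2) are the stationary points of the problem

$$\text{Minimize }\ F_k(x)+\alpha_k\int_0^{\|x\|}\mu(t)\,dt\quad\text{subject to }x\in\Omega_k. \tag{16}$$

**Corollary.** *Suppose that $F_k\to F$ uniformly on bounded sets and that $\Omega_k\to\Omega$ in the sense of Mosco. Suppose that $\nabla F_k$ satisfies (4) on $\Omega_k$, for a defect $\sigma$ which is homogeneous of degree two and satisfies (K). If (B) and (C) hold, then (16) has stationary points for large $k$, and every bounded sequence of them converges strongly to the minimal norm minimizer of $F$ over $\Omega$.*

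**Proof.** By Theorem 2.3, only (A) has to be checked. Along a subsequence, let $z^k\rightharpoonup z$ and let $w^k\in T^kz^k$ be bounded. Then $z\in\Omega$. Given $u\in\Omega$, choose $u^k\in\Omega_k$ with $u^k\to u$. Integrating (4) along $[z^k,u^k]$ and using the definition of the normal cone, we get

$$F_k(u^k)\ge F_k(z^k)+\alpha_k\langle w^k,u^k-z^k\rangle-\tfrac12\alpha_k\sigma(u^k-z^k).$$

Hence $F(u)\ge\liminf F(z^k)\ge F(z)$, and $z\in S$. $\square$

## 4. THE RATE OF CONVERGENCE

**4.1** In this section $\mu(t)=t$ and $\dim X\ge2$. The modulus of convexity

$$\delta(t)=\inf\{1-\|a+a'\|/2:\ \|a\|=\|a'\|=1,\ \|a-a'\|=t\},\qquad0\le t\le2,$$

is nondecreasing and satisfies $\delta(t)\le t/2$. Figiel [11] proved that there is an absolute constant $L\ge1$ such that

$$\delta(\lambda t)\le L\lambda^2\delta(t),\qquad 0\le\lambda\le1,\quad0\le t\le2. \tag{17}$$

For $\eta,b\ge0$ define

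$$\Psi(\eta,b):=\sup\{t\in[0,1]:\delta(t)\le\eta+bt\}.$$

We estimate the error for a single index $k$, writing $T$ for $T^k$ and $x$ for a solution of (2). Replacing $T$ by $R^{-1}T(R\,\cdot)$ and $S$ by $R^{-1}S$, we may normalize $x$ and $\bar x$ to lie in $B(1)$.

**Definition.** Let $0<\eta\le1$ and $\varepsilon,\theta\ge0$. Let $S$ be a closed convex set with minimal norm element $\bar x\in B(1)$, let $T:X\to2^{X^*}$, and let $x\in B(1)$ satisfy $-Jx\in Tx$. The triple $(S,T,x)$ has *type $(\eta,\varepsilon,\theta)$* if:

(a) $\langle w-w',z-z'\rangle\ge-\theta\|z-z'\|^2$ whenever $w\in Tz$ and $w'\in Tz'$;

(b) for each $v\in S\cap B(2)$ there are $v'$ and $l\in Tv'$ with $\|v'-v\|\le\eta$ and $\|l\|_*\le\varepsilon$;

(c) $\operatorname{dist}(z,S)\le\eta$ whenever $z\in B(1)$ and $Tz$ contains an element of norm at most $1$.

In terms of the original data, $\theta\alpha_k$ is a hypomonotonicity constant of $A^k$, and $\varepsilon\alpha_k$ bounds the residual in (3). Requirement (c) is an error bound, which in infinite dimensions is a real restriction. For monotone data we will need only the following consequences of (b) and (c):

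(b′) requirement (b) holds for $v=\bar x$;

(c′) $\langle J\bar x,\bar x-z\rangle\le\eta$ for all $z$ as in (c).

To see that (c) implies (c′), use (7).

Under (A) and (3), the operators $T^k$ satisfy (b′) and (c′) with numbers $\eta_k,\varepsilon_k\to0$. For (b′) this is immediate. If it failed for (c′), a weak accumulation point $z$ of the offending points would lie in $S$ and satisfy $\langle J\bar x,\bar x-z\rangle>0$, contradicting (7).

**4.2** The worst-case error is given by $\Psi$.

**Theorem.** *Let $0<\eta\le1$ and $\varepsilon,\theta\ge0$, and put $b=\varepsilon+\sqrt{\theta\eta}$. The supremum $\mathcal E$ of $\|x-\bar x\|$ over all triples of type $(\eta,\varepsilon,\theta)$ satisfies*

$$\frac{1}{1728L}\,\Psi(\eta,b)\le\mathcal E\le16L^2\,\Psi(\eta,b). \tag{18}$$

*For $\theta=0$, the upper bound remains true with (b′) and (c′) in place of (b) and (c). The lower bound remains true if $S$ is required to be a segment and $T$ to be the sum of a normal cone operator and a continuous affine mapping.*

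**Proof.** *Step 1: an inequality for $J$.* We need an estimate of a standard kind (cf. [4]):

$$\langle Jx-Jy,x-y\rangle\ge\frac4L\,\delta\Big(\frac{\|x-y\|}{2}\Big),\qquad x,y\in B(1). \tag{19}$$

Let $r=\|x\|\ge s=\|y\|$ and $e=\|x-y\|$. If $r-s\ge e/2$, then (6) bounds the left side from below by $(e/2)^2$. This is at least $(4/L)\delta(e/2)$, by (17) with $t=2$.

Otherwise $s>0$. Put $a=x/r$, $a'=y/s$ and $t=\|a-a'\|$. Since $e\le r-s+st$, we have $st\ge e/2$. Both $\langle Ja,a'\rangle$ and $\langle Ja',a\rangle$ are at most $\|a+a'\|-1\le1-2\delta(t)$. The left side of (19) is therefore at least

$$4rs\,\delta(t)\ge4s^2\delta(t)\ge(4/L)\,\delta(st)\ge(4/L)\,\delta(e/2).$$

*Step 2: the upper bound.* Put $e=\|x-\bar x\|\le2$. If $b>1$, then $\Psi(\eta,b)=1$ and there is nothing to prove. So assume $b\le1$, which gives $\varepsilon\le1$ and $\theta\eta\le1$.

By (c) there is $z\in S\cap B(2)$ with $\|x-z\|\le\eta$. For $0<\tau\le1$, apply (b) to $v=z+\tau(\bar x-z)$. Then

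$$x-v'=\tau(x-\bar x)+q,\qquad q=(1-\tau)(x-z)+(v-v'),\qquad\|q\|\le2\eta .$$

By (a), $\langle Jx,x-v'\rangle\le\varepsilon\|x-v'\|+\theta\|x-v'\|^2$. Hence

$$\tau\langle Jx,x-\bar x\rangle\le2\eta+\varepsilon(\tau e+2\eta)+\theta(\tau e+2\eta)^2\le12\eta+\varepsilon\tau e+2\theta\tau^2e^2 .$$

Dividing by $\tau$ and adding (c′) at the point $x$, we obtain

$$\langle Jx-J\bar x,x-\bar x\rangle\le13\eta/\tau+\varepsilon e+2\theta\tau e^2 .$$

Take $\tau=1$ if $\theta e^2\le\eta$, and $\tau=e^{-1}\sqrt{\eta/\theta}$ otherwise. In both cases,

$$\langle Jx-J\bar x,x-\bar x\rangle\le15(\eta+be). \tag{20}$$

If $\theta=0$ and only (b′) and (c′) hold, we test (a) with the pair $(v',l)$ from (b′). This gives $\langle Jx,x-\bar x\rangle\le\eta+\varepsilon(e+\eta)$, and (20) follows again from (c′).

By (19) and (20), $\delta(e/2)\le8L(\eta+be/2)$. With $\lambda=1/(8L^2)$, inequality (17) yields

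$$\delta(\lambda e/2)\le\lambda(\eta+be/2)\le\eta+b\,\lambda e/2 .$$

Thus $\lambda e/2\le\Psi(\eta,b)$, which is the upper bound.

*Step 3: a nearly flat chord.* Let $t\in(0,1]$ satisfy $\delta(t)\le\eta+bt$, and put $s=t/(144L)$. By (17),

$$\delta(s)\le(\eta+bs)/144<D:=(\eta+bs)/72 .$$

Choose unit vectors $a,a'$ with $\|a-a'\|=s$ and $\|a+a'\|/2\ge1-D$. Let $y$ be the point of minimal norm of $[a,a']$. By strict convexity it is not an endpoint, so $\langle Jy,a-a'\rangle=0$.

We may assume that $\|a-y\|\ge\|a'-y\|$. Then $\|y\|\ge1-s/2\ge1/2$. Also, $(a+a')/2=\nu y+(1-\nu)a$ with $1/2\le\nu\le1$. It follows that $1-D\le1-\nu(1-\|y\|)$, and so $1-\|y\|\le2D$.

Define

$$u=(a-y)/2,\qquad p=y+u,\qquad g=\langle Jp,u\rangle,\qquad S=[y,p].$$

Then $\bar x=y$, $\|u\|\ge s/4$, $\langle Jy,u\rangle=0$ and $1/2\le\|y\|\le\|p\|\le1$. Monotonicity of $J$ gives $g\ge0$, while

$$g=\langle Jp,a-p\rangle\le\|p\|(1-\|p\|)\le2D\le\tfrac19\big(\eta+\varepsilon\|u\|+\sqrt{\theta\eta}\,\|u\|\big).$$

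At least one of the three cases below must therefore occur.

*Step 4: the extremal data.*

*Case $g\le\eta/3$.* Put $y'=y+gp/\|p\|^2$ and $T=N_{[y',p]}$. Since $\|y'-y\|\le2g\le\eta$, the segments $[y',p]$ and $S$ are within Hausdorff distance $\eta$. So (a)–(c) hold. Since $\langle Jp,p-y'\rangle=0$, the point $x=p$ satisfies $-Jx\in Tx$. Its error is $\|u\|$.

*Case $g\le\varepsilon\|u\|/3$.* Choose $u^*$ with $\langle u^*,u\rangle=1$ and $\|u^*\|_*=1/\|u\|$, and put $T=N_S-gu^*$. Then (a)–(c) hold, with $v'=v$ in (b). The functional $gu^*-Jp$ vanishes at $u$ and so belongs to $N_S(p)$. Again $x=p$ is a solution, with error $\|u\|$.

*Case $g\le\sqrt{\theta\eta}\,\|u\|/3$.* Put

$$C=\{v-rp:\ v\in S,\ 0\le r\le\eta\},\qquad\rho(z)=1-\frac{\langle Jy,z\rangle}{\|y\|^2},$$

$$Tz=N_C(z)-\frac{1-\eta}{\eta}\,\rho(z)\,Jp .$$

We have $\rho(v-rp)=r$ for $v\in S$. Thus $0\in Tv$ for $v\in S$, which gives (b). Every point of $C$ is within $\eta$ of $S$, which gives (c). The point $x=(1-\eta)p\in C$ has $\rho(x)=\eta$, so $-Jx\in Tx$.

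To verify (a), write the difference of two points $z,z'\in C$ as $d=\xi u-rp$, where $r=\rho(z)-\rho(z')$. Then $|r|\le\|d\|/\|y\|\le2\|d\|$, and hence

$$|\xi|\,\|u\|\le3\|d\|. \tag{21}$$

For $w\in Tz$ and $w'\in Tz'$, monotonicity of $N_C$ and (21) give

$$\langle w-w',d\rangle\ge\frac{1-\eta}{\eta}\big(r^2\|p\|^2-r\xi g\big)\ge-\frac{\xi^2g^2}{4\eta\|p\|^2}\ge-\frac{\theta\xi^2\|u\|^2}{9}\ge-\theta\|d\|^2 .$$

Finally, (21) applied to $d=x-y=u-\eta p$ shows that the error is at least $\|u\|/3$.

In every case the error is at least $s/12=t/(1728L)$. Taking the supremum over $t$ completes the proof. $\square$

The extremal triples are instances of (1) and (2), with $A=N_S$, $A^k=\alpha_kT$ and $f=f^k=0$. They depend on $(\eta,\varepsilon,\theta)$, so a particular fixed problem may converge faster than (18) indicates.

**4.3** We conclude with two consequences of (18).

**Corollary.** *(i) The worst-case error $\mathcal E$ tends to zero as $\eta$, $\varepsilon$ and $\theta\eta$ tend to zero if and only if $X$ is uniformly convex.*

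*(ii) In $\ell^p$ and $L^p[0,1]$, with $1<p<\infty$ and $q=\max\{2,p\}$, we have*

$$\mathcal E\asymp\min\Big\{1,\ \eta^{1/q}+\varepsilon^{1/(q-1)}+(\theta\eta)^{1/(2q-2)}\Big\},$$

*with constants depending only on $p$.*

**Proof.** If $0<t\le1$ and $\delta(t)>0$, then $\Psi(\eta,b)\le t$ as soon as $\eta+b<\delta(t)$. If $\delta(t)=0$, then $\Psi(\eta,b)\ge t$ for all $\eta$ and $b$. This proves (i). For (ii), insert $\delta(t)\asymp t^q$ (Hanner [12]) in the definition of $\Psi$. $\square$

Thus, in a uniformly convex space and under (b) and (c), the ratio $\theta$ may even be unbounded, provided that $\eta$, $\varepsilon$ and $\theta\eta$ tend to zero.
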